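# Exact Sample Size Requirements For Networks With One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, leading constant included, how many samples a network with one hidden layer of threshold units needs before every training error is within $\epsilon$ of the true error. With $k$ hidden units and $d\ge k^2$ Gaussian inputs, the answer for large $k$ and small $\epsilon$ is $dk\log k/(4\epsilon^2)$, whatever the law of the labels. The least favorable input distribution requires exactly twice as many samples. We also find the storage capacity for random Gaussian patterns, which is $\frac12\log_2 k$ per weight. These results hold already for the fully connected committee machine, and they disprove the replica prediction that its capacity per weight has order $\sqrt{\log k}$.

The method is to count clumps of nearly equivalent networks. We show that fine adjustments of the weights matter only for hidden units that act together, at least two to a direction, so at most half of the weights can be finely resolved. Conversely, networks built from nearly opposite pairs of units use all of this freedom.

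## 1 Introduction

### 1.1 Background

Turmon and Fine [20] asked for sample size estimates that carry explicit constants and reflect both the architecture and the data distribution. They proposed dividing weight space into clumps of networks whose errors are highly correlated. The chance of a misleading training error should then be about the number of clumps times the chance for a single network. They estimated the number of clumps as the reciprocal of a *correlation volume*. Their argument was heuristic, and its test case was a single perceptron.

We carry out this program rigorously for a wide hidden layer. Two things have to be established. The clumps must be counted, and the count turns out to be governed by very atypical weights. It must also be shown that the union bound over clumps loses nothing at leading order. Together these steps give the storage capacity of the network as well as its sample size.

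### 1.2 Problem Setup

The architecture $\mathcal N$ consists of all classifiers

$$\eta(x)=\operatorname{sgn}\Big(a_0+\sum_{u=1}^k a_u\operatorname{sgn}(w_u\cdot x-b_u)\Big),\qquad x\in R^d,$$

with real parameters and $\operatorname{sgn}(0)=1$. We take $k$ odd. The *fully connected committee machine* $\mathcal C\subset\mathcal N$ has $a_0=b_u=0$ and $a_u=1$.

The training set consists of $n$ i.i.d. pairs $(x_i,y_i)$ with $y_i=\pm1$. Write $\mathcal E(\eta)=P(\eta(x)\ne y)$ for the true error and $\nu(\eta)$ for the training error. Labels are called *random* if they are fair signs independent of the inputs. Logarithms are natural, and we put

$$A=\tfrac12\,dk\log k .$$

All limits are taken along an arbitrary sequence with

$$k\to\infty,\qquad d\ge k^2 .$$

This covers the customary limit in which $d\to\infty$ first. "With high probability" means with probability tending to one. Constants $c,C$ may change from line to line and may depend on parameters that are held fixed.

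For $x\sim N(0,I_d)$, any law of the labels, and $n/A\to\infty$, we prove that

$$\sup_\eta|\nu(\eta)-\mathcal E(\eta)|=(1+o(1))\sqrt{\frac{dk\log k}{4n}} \tag{1}$$

in probability (Theorem 4). For the worst input distribution the 4 becomes a 2 (Theorem 1). The number of Gaussian patterns with random labels that can be stored without error is

$$(1+o(1))\,\tfrac12\,dk\log_2k , \tag{2}$$

and Theorem 3 also gives the least training error beyond this point. Each answer is the same for $\mathcal C$ as for $\mathcal N$.

## 2 Known Results

Counting the dichotomies of each unit, as in Mitchison and Durbin [14] and Baum and Haussler [4], shows that $\mathcal N$ has at most

$$\Pi(m)=\Big(\frac{em}{d+1}\Big)^{k(d+1)}\Big(\frac{em}{k+1}\Big)^{k+1}$$

dichotomies of $m>d$ points. In particular,

$$\log\Pi(m)\le(2+o(1))A\qquad\text{if } m=O(A). \tag{3}$$

Thus the VC dimension is $O(A)$ and the capacity is at most $(1+o(1))dk\log_2k$. Talagrand's bound [19] then gives a sufficient sample size $O(A/\epsilon^2)$. Distribution-dependent chaining formulas, including the recent ones in [13, 24], also leave a constant factor undetermined.

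Sakurai [18] showed that specially arranged sets of order $dk\log k$ points can be shattered. For points in general position, Baum's construction [3] stores order $dk$ patterns; see Vershynin [22] for deeper networks. We know of no earlier proof that the factor $\log k$ occurs for Gaussian data.

The replica method suggested that it does not. Following the analysis of the tree committee machine by Monasson and Zecchina [15], Urbanczik [21] and Xiong, Kwon and Oh [23] obtained for $\mathcal C$ a capacity per weight proportional to $\sqrt{\log k}$. Their calculations treat all pairs of hidden units alike. The solutions constructed in section 7 lack that symmetry, and (2) contradicts the prediction. Abbara et al. [1] describe the relation between replica calculations and uniform convergence.

We use two standard facts about a class of sets of VC dimension at most $v$. By Haussler [12], a subfamily whose symmetric differences all have probability greater than $\delta$ has at most $(C/\delta)^v$ members. If every set has probability at most $\delta\le1/2$, that bound and [11, Proposition 2.1] give, for the empirical measure $P_n$,

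$$E\sup|P_n-P|\le C\sqrt{\frac{v\delta\log(1/\delta)}n}+C\,\frac{v\log(1/\delta)}n . \tag{4}$$

The constants in both facts are absolute.

## 3 From Clump Counts to Sample Sizes

Give networks the distance $P(\eta(x)\ne\eta'(x))$. Let $M(\delta)$ be the largest number of members of $\mathcal N$ at mutual distances greater than $\delta$. This is our count of clumps. Both $\mathcal N$ and $\mathcal C$ contain $\delta$-nets of themselves with at most $M(\delta)$ elements. The input distribution is arbitrary in this section.

**Lemma 1 (Large samples)** *Let $\kappa>0$, and suppose $\log M(\delta)\le(\kappa+o(1))A$ for each fixed $\delta>0$. If $n/A\to\infty$, then*

$$E\sup_{\mathcal N}|\nu-\mathcal E|\le(1+o(1))\sqrt{\kappa A/(2n)} .$$

*Proof.* By Hoeffding's lemma, the expected maximum over a $\delta$-net is at most $\sqrt{\log(2M(\delta))/(2n)}$. The two set differences between the error sets of a network and its net point have probability at most $\delta$. By (3), such differences form a class of VC dimension $O(A)$. Apply (4), pass to the limit, and let $\delta\to0$. ∎

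When $n$ is comparable to $A$, inequality (4) is too weak and we use the following instead.

**Lemma 2 (Moderate samples)** *Given $\alpha,\gamma>0$ there is $\delta>0$ with the following property. If $n/A\to\alpha$, then with high probability any two networks within distance $\delta$ have training errors within $\gamma$.*

*Proof.* Let $\delta=1/L$ for an integer $L$. Suppose a disagreement set of probability at most $\delta$ contains at least $\gamma n$ training points. Draw $(L-1)n$ further points. With probability at least $1/2$, the set then contains at most $3n$ points in all.

Condition on the pooled sample and permute it at random. A given subset of at most $3n$ points has at least $\gamma n$ members in the first $n$ places with probability at most $2^{3n}L^{-\gamma n}$. The failure probability is therefore at most $2\Pi(Ln)^2\,2^{3n}L^{-\gamma n}$. By (3), this tends to zero if $\gamma\log L>3+4/\alpha$. ∎

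The next lemma transfers lower bounds between sample sizes and between laws for the labels. It uses the smooth maximum form of Lindeberg's method [6].

**Lemma 3 (Change of sample)** *For a finite class $\mathcal G$, let $\Delta_n=2\sqrt n\,E\max_{\mathcal G}(\mathcal E-\nu)$. Let $\Delta'_m$ be the same quantity for $m$ samples with the same input law and random labels. Then, with $C$ absolute,*

$$|\Delta_n-\Delta_m'|\le2+C(\log|\mathcal G|)^{2/3}\min(m,n)^{-1/6}.$$

*Proof.* Put $X=(y\eta(x))_{\eta\in\mathcal G}$, and define $X'$ likewise with a random label. Then $\Delta_n$ is the expected largest coordinate of $n^{-1/2}\sum_{i\le n}(X_i-EX)$. Also $EX'=0$ and $EXX^T=EX'X'^T$. With independent unit-rate Poisson processes $N,N'$, set

$$Z_t=n^{-1/2}\Big(\sum_{i\le N(tn)}X_i-tn\,EX\Big)+m^{-1/2}\sum_{i\le N'((1-t)m)}X_i' .$$

Since $E|N(n)-n|\le\sqrt n$, the expected largest coordinates of $Z_1$ and $Z_0$ are within 1 of $\Delta_n$ and $\Delta'_m$ respectively.

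The function $F(z)=\lambda^{-1}\log\sum_\eta e^{\lambda z_\eta}$ is within $\lambda^{-1}\log|\mathcal G|$ of the maximum. Its third derivative along any vector of signs is at most $C\lambda^2$ in modulus. We have

$$\frac d{dt}EF(Z_t)=nE\Big[F\big(Z_t+\tfrac X{\sqrt n}\big)-F(Z_t)-\nabla F(Z_t)\cdot\tfrac X{\sqrt n}\Big]-mE\Big[F\big(Z_t+\tfrac{X'}{\sqrt m}\big)-F(Z_t)\Big].$$

The second-order Taylor terms cancel, leaving at most $C\lambda^2\min(m,n)^{-1/2}$. Optimize over $\lambda$. ∎

## 4 Worst-Case Example

Before turning to Gaussian data, we find what can be said with no knowledge of the distribution.

**Theorem 1** *Let $\mathcal F$ be $\mathcal C$ or $\mathcal N$. If $n/A\to\infty$, then*

$$\sup_P\,E\sup_{\mathcal F}|\nu-\mathcal E|=(1+o(1))\sqrt{\frac{dk\log k}{2n}} .$$

*Proof.* For fixed $\delta$, Haussler's bound gives $\log M(\delta)=O(A)$. Hence $M(\delta)^2(1-\delta)^m<1$ for some $m=O(A)$, and some $m$ points distinguish all members of a $\delta$-separated family. By (3), Lemma 1 applies with $\kappa=2$.

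For the lower bound, let $d'=d-k-1$ and take $x=(e_r,j,z)$. Here $e_r$ is a coordinate vector of $R^{d'}$, $j\in\{1,\dots,k\}$, and $z\in\{\pm1\}^k$, all independent and uniform. The labels are random.

For each $r$ choose a permutation $\sigma_r$ of $\{1,\dots,k\}$ that preserves parity. Let unit $u$ compute

$$(-1)^{u+1}\operatorname{sgn}\big(j-\sigma_r(u)+z_u/2\big),$$

which is the sign of a linear form in $x$. The units with $\sigma_r(u)\ne j$ sum to zero. The committee therefore outputs $(-1)^{j+1}z_u$ with $u=\sigma_r^{-1}(j)$.

These networks form a class $\mathcal G$ with $\log|\mathcal G|\le2A$. By the central limit theorem,

$$\lim_{m\to\infty}\Delta_m'=(d'k)^{-1/2}\,E\max_\sigma\sum_{r,j}G_{r,j,\sigma_r^{-1}(j)},$$

where the $G_{r,j,u}$ are independent standard normals. For each $r$, assign units greedily to $j=1,2,\dots,k$. At all but $o(k)$ steps there are at least $k/\log k$ choices, and the expected gain is $(1-o(1))\sqrt{2\log k}$. The other steps have nonnegative expected gain. The limit is thus at least $(2-o(1))\sqrt A$, and Lemma 3 gives the same bound for $\Delta_n$. ∎

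In this example each unit is cancelled by different neighbors for different values of $r$. The next two sections show that Gaussian inputs do not permit such economy.

## 5 Noise Stability Without Close Pairs

Peres [17] proved that a weighted majority of independent bits is stable under noise. We need a version for the bits $\operatorname{sgn}(g_u-b_u)$, where $g\sim N(0,\mathbf R)$ has at most $k$ coordinates, each of unit variance. The matrix $\mathbf R$ may be singular. We assume only that

$$\mathbf R\preceq pI\qquad\text{for some fixed } p\in(1,2). \tag{5}$$

Two nearly opposite units give an eigenvalue close to 2, so (5) excludes the pairs that we exploit later.

Norms in this section refer to the standard Gaussian measure on the line. Put $p'=p/(p-1)$. We use two known inequalities.

* *Gaussian Hölder inequality* [7]. If $g$ has unit variances and covariance at most $qI$, then $E\prod_u|\psi_u(g_u)|\le\prod_u\|\psi_u\|_q$.
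* *Beckner's inequality* [5]. The operator $T$ that multiplies the Hermite polynomial of degree $m$ by $(i\sqrt{p-1})^m$ is a contraction from $L^p$ to $L^{p'}$.

**Lemma 4 (Characteristic function)** *Assume (5). Let $h_u=1\{g_u\ge b_u\}$ with $b_u\ge0$, and let $\pi_u=Eh_u$. There is $c>0$, depending only on $p$, such that for all real $\theta_u$,*

$$\Big|E\exp\Big(i\sum_u\theta_uh_u\Big)\Big|\le\exp\Big(-c\sum_u\pi_u(1-\cos\theta_u)\Big).$$

*Proof.* The matrix $\mathbf R'=(pI-\mathbf R)/(p-1)$ has unit diagonal and satisfies $0\preceq\mathbf R'\preceq p'I$. Let $g'\sim N(0,\mathbf R')$. We claim that for $\psi_u\in L^p$,

$$E\prod_u\psi_u(g_u)=E\prod_u(T\psi_u)(g_u'). \tag{6}$$

Suppose first that $\psi_u$ is the Hermite polynomial of degree $m_u$. By Wick's formula both sides vanish if $\sum m_u$ is odd. Otherwise the left side is a homogeneous polynomial of degree $\frac12\sum m_u$ in the off-diagonal entries $\mathbf R_{uv}=-(p-1)\mathbf R'_{uv}$, and (6) follows. Both sides are continuous multilinear forms on $L^p$, by the two inequalities above. This proves the claim, and shows that (6) has modulus at most $\prod_u\|T\psi_u\|_{p'}$.

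Now take $\psi=1+\omega h$, where $\omega=e^{i\theta}-1$ and $h$ is an indicator of mean $\pi$. Since $|\psi|=1$, we always have $\|T\psi\|_{p'}\le1$. For small $\pi$ we can do better. If $z$ is a constant and $Ef=0$, then

$$\|z+f\|_{p'}^2\le|z|^2+(p'-1)\|f\|_{p'}^2 .$$

Indeed, $t\mapsto\|z+tf\|_{p'}^2$ has derivative zero at $t=0$, and by Hölder's inequality its second derivative is at most $2(p'-1)\|f\|_{p'}^2$. Take $z=E\psi$ and $f=\omega T(h-\pi)$. Using $\|h-\pi\|_p\le2\pi^{1/p}$, we get

$$\|T\psi\|_{p'}^2\le1-|\omega|^2\big[\pi(1-\pi)-4(p'-1)\pi^{2/p}\big].$$

Because $2/p>1$, there is $\pi_*\in(0,1/2)$ such that

$$\|T\psi\|_{p'}\le1-|\omega|^2\pi/4\qquad\text{whenever }\pi\le\pi_* . \tag{7}$$

To reduce to small probabilities, write $g=(g^1+g^2)/\sqrt2$ with independent copies $g^1,g^2$. Given $g^1$, the bit $h_u$ is an indicator function of $g^2_u$ with mean $\tilde\pi_u=\bar\Phi(\sqrt2b_u-g_u^1)$, where $\bar\Phi$ is the normal tail. Put $\omega_u=e^{i\theta_u}-1$ and

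$$\chi_u=\tfrac14|\omega_u|^2\,\tilde\pi_u1\{\tilde\pi_u\le\pi_*\}\in[0,1].$$

Apply (6) and (7) conditionally on $g^1$, and then the Gaussian Hölder inequality with $q=2$. The quantity in the lemma is at most

$$E\prod_u(1-\chi_u)\le\prod_u(1-E\chi_u)^{1/2}.$$

It remains to show that $E\,\tilde\pi_u1\{\tilde\pi_u\le\pi_*\}\ge c\pi_u$. Let $\bar\Phi(z_*)=\pi_*$. This expectation equals

$$P\big(g_u\ge b_u,\ g_u^1\le\sqrt2b_u-z_*\big).$$

We have $g_u^1=(g_u+\zeta)/\sqrt2$, with $\zeta$ standard normal and independent of $g_u$. The event therefore contains $\{b_u\le g_u\le b_u+1,\ \zeta\le-1-\sqrt2z_*\}$, whose probability is at least $\frac12\pi_u\bar\Phi(1+\sqrt2z_*)$. ∎

**Lemma 5 (Noise stability)** *Assume (5). Let $\rho=\cos(1/\log k)$ and $\tilde g=\rho g+\sqrt{1-\rho^2}\,g^*$, where $g^*$ is an independent copy of $g$. For every $f(g)=\operatorname{sgn}(a_0+\sum_u a_u\operatorname{sgn}(g_u-b_u))$,*

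$$P\big(f(g)\ne f(\tilde g)\big)\le C(\log k)^{-1/6},$$

*where $C$ depends only on $p$.*

*Proof.* Changing signs of coordinates preserves (5). After doing so and renaming the coefficients, we may write $f=\operatorname{sgn}(G-z)$ almost surely, with $G=\sum a_uh_u$ and $h_u$ as in Lemma 4. Tildes denote evaluation at $\tilde g$. Discard units with $a_u=0$. Also discard those with $b_u>2\sqrt{\log k}$, at a cost in probability of at most $2/k$.

The formula for bivariate normal orthants gives

$$P(h_u\ne\tilde h_u)=\frac1\pi\int_\rho^1\frac{e^{-b_u^2/(1+r)}}{\sqrt{1-r^2}}\,dr\le\frac{e^{-b_u^2/2}}{\log k}\le\kappa\pi_u,\qquad\kappa=\frac C{\sqrt{\log k}} .$$

Put $m_u=\min(1,a_u^2/t^2)$ and $V(t)=\sum_u\pi_um_u$. We bound the movement of $G$ and its concentration in terms of $V(t)$.

By Schur's inequality, every positive entrywise power of $\mathbf R$ has norm at most 2. Hermite expansion therefore gives, for any set of units,

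$$E\Big(\sum a_u(h_u-\tilde h_u)\Big)^2\le2\sum a_u^2\,P(h_u\ne\tilde h_u).$$

Use this with Chebyshev's inequality for the units with $|a_u|\le t$, and a union bound for the others. We obtain

$$P(|G-\tilde G|>t)\le2\kappa V(t). \tag{8}$$

For concentration we follow Esseen [9], whose inequality states that $P(|G-z|\le t)\le Ct\int_{-1/t}^{1/t}|Ee^{isG}|\,ds$. Apply Lemma 4, and then Jensen's inequality with weights $\pi_um_u/V(t)$. The result is a weighted average of the quantities

$$Ct\int_{-1/t}^{1/t}\exp\big(-cV(t)(1-\cos sa_u)/m_u\big)\,ds .$$

Each is at most $CV(t)^{-1/2}$. For $|a_u|\le t$ this follows from $1-\cos sa_u\ge s^2a_u^2/4$, and for $|a_u|>t$ by integrating over periods. Hence

$$P(|G-z|\le t)\le CV(t)^{-1/2}. \tag{9}$$

If $\sum\pi_u\le\kappa^{-2/3}$, then $P(G\ne\tilde G)\le\kappa^{1/3}$. Otherwise choose $t$ with $V(t)=\kappa^{-2/3}$ and add (8) and (9). ∎

## 6 Correlation Volume for Gaussian Inputs

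From now on the inputs are standard Gaussian. A general network need not satisfy (5), but we can reach (5) by measuring the input. An eigenvalue above $p$ marks a direction in which one measurement reduces the uncertainty of more than $p$ units' worth at once. Exhausting such directions should cost no more than resolving $k/p$ units separately. We make this precise by a determinant minimization of the kind used by Forster [10].

**Lemma 6 (Cost of predicting the output)** *Fix $p\in(1,2)$. For each network $\eta$ with $k$ hidden units on $R^k$ there are a matrix $0\prec\Sigma\prec I$ and a function $F:R^k\to\{\pm1\}$ such that*

$$-\tfrac12\log\det\Sigma\le\tfrac1p\,k\log k+Ck\log\log k$$

*and, for independent standard Gaussian vectors $z,\xi$,*

$$P\Big(F\big((I-\Sigma)^{1/2}z+\Sigma^{1/2}\xi\big)\ne\eta(z)\Big)\le C(\log k)^{-1/6}.$$

*Here $C$ depends only on $p$.*

*Proof.* Absorb constant units into $a_0$ and normalize $|w_u|=1$. Let $\tau=1/(k\log k)$, and choose $S$ to minimize

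$$-\log\det S+\frac1p\sum_u\log(w_u^TSw_u+\tau^2)$$

over $0\prec S\preceq I$. The minimum is attained, since the expression tends to infinity as $\det S\to0$. Comparison with $S=I$ gives

$$-\log\det S\le\frac kp\log(1+\tau^{-2}). \tag{10}$$

Write $S^{1/2}w_u=\sigma_ue_u$ with $\sigma_u>0$ and $|e_u|=1$. For any unit vector $v$, the matrix $S^{1/2}(I-tvv^T)S^{1/2}$ is admissible for $0\le t<1$. The derivative of the objective at $t=0$ is nonnegative, so

$$\sum_u\frac{\sigma_u^2}{\sigma_u^2+\tau^2}\,(v\cdot e_u)^2\le p .$$

Let $p_1=(p+2)/2$. Call $u$ *unresolved* if $\sigma_u^2/(\sigma_u^2+\tau^2)\ge p/p_1$. The Gram matrix of the unresolved $e_u$ is then at most $p_1I$, and all other units have $\sigma_u\le C\tau$.

Decompose $z=m+S^{1/2}\zeta$, where $m\sim N(0,I-S)$ and $\zeta\sim N(0,I)$ are independent. Let $\tilde z=m+S^{1/2}\tilde\zeta$, where $\tilde\zeta$ is a $\rho$-correlated copy of $\zeta$ as in Lemma 5. A resolved unit takes different values at $z$ and $m$ with probability at most $C\sigma_u$, because $w_u\cdot m$ has bounded density. So we may freeze all resolved units at their values at $m$, for both $z$ and $\tilde z$, at a cost $Ck\tau=C/\log k$. Given $m$, Lemma 5 applies to the remaining units with $p_1$ in place of $p$. Hence

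$$P(\eta(z)\ne\eta(\tilde z))\le C(\log k)^{-1/6}.$$

Put $\Sigma=(1-\rho)S$. The pair $z,\tilde z$ can be realized as two conditionally independent draws from $N((I-\Sigma)^{1/2}Y,\Sigma)$, where $Y\sim N(0,I)$. Let $F(Y)$ be the more likely value of $\eta(z)$ given $Y$. Its error is at most $P(\eta(z)\ne\eta(\tilde z))$, because $\min(q,1-q)\le2q(1-q)$. Given $z$, the law of $Y$ is $N((I-\Sigma)^{1/2}z,\Sigma)$, as required. The determinant bound follows from (10) and $1-\rho\ge c/\log^2k$. ∎

We now turn uncertainty about the input into uncertainty about the weights. This gives a lower bound on the correlation volume that holds throughout weight space.

**Theorem 2** *For Gaussian inputs and every fixed $\delta>0$,*

$$\log M(\delta)\le(1+o(1))\,\tfrac12\,dk\log k .$$

*Proof.* Every member of $\mathcal N$ is a network on $R^k$ applied to $Ux$, for some $k\times d$ matrix $U$ with orthonormal rows. The networks on $R^k$ have VC dimension $O(k^2\log k)$. They therefore have a $\delta$-net $\mathcal N_0$ with $\log|\mathcal N_0|=O(k^2\log k)=o(A)$.

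Fix $p\in(1,2)$ and $\eta_0\in\mathcal N_0$, and take $\Sigma,F$ from Lemma 6. Let $\lambda$ be the law of a $k\times d$ matrix $\Xi$ with independent $N(0,1/d)$ entries. Define

$$\mathcal S(U)=\big\{W:\ P_x\big(F(Wx)\ne\eta_0(Ux)\big)\le\delta\big\}.$$

Its measure $\lambda(\mathcal S(U))$ serves as the correlation volume.

Let $\lambda_U$ be the law of $W=(I-\Sigma)^{1/2}U+\Sigma^{1/2}\Xi$. Given $x$, the vector $\Xi x$ is $N(0,(|x|^2/d)I_k)$. By Pinsker's inequality, its total variation distance from $N(0,I_k)$ is at most $C\sqrt k\,\big||x|^2/d-1\big|$, which has mean $O(\sqrt{k/d})$. Lemma 6 and Markov's inequality now give $\lambda_U(\mathcal S(U))\ge3/4$ for large $k$.

Under $\lambda_U$ the squared Frobenius norm $\|W\|^2$ has mean $k$, so it is at most $4k$ with probability at least $3/4$. Moreover,

$$\frac{d\lambda_U}{d\lambda}(W)\le(\det\Sigma)^{-d/2}e^{d\|W\|^2/2}.$$

Consequently, uniformly in $U$ and $\eta_0$,

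$$\lambda(\mathcal S(U))\ge\tfrac12(\det\Sigma)^{d/2}e^{-2dk}\ge\exp\big(-(1/p+o(1))\,dk\log k\big). \tag{11}$$

Approximate each member of a $4\delta$-separated family to within $\delta$ by some $\eta_0(Ux)$. Members assigned the same $\eta_0$ have disjoint sets $\mathcal S(U)$, by the triangle inequality. So (11) gives $\log M(4\delta)\le(2/p+o(1))A$. Let $p\uparrow2$. ∎

*Remark 1.* Weights drawn at random are nearly orthogonal and satisfy (5) with high probability. For them one can take $S=I$, and the volume in (11) is at least $\exp(-Cdk\log\log k)$. An estimate of the number of clumps from randomly sampled weights would therefore miss the leading term. The networks responsible for that term are constructed next.

## 7 Lower Bounds via Paired Units

Consider two units on the plane with weights $(\sin\pi\mu,\pm\cos\pi\mu)$, where $\mu$ is small. Half the sum of their outputs is a function $\xi_\mu(\varphi)$ of the polar angle $\varphi$. It equals $1$ for $|\varphi|<\pi\mu$, equals $-1$ on the opposite wedge, and vanishes elsewhere. If $K$ such pairs are placed in mutually orthogonal planes, half of their total vote is a random walk

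$$S_K=\xi_1+\dots+\xi_K,\qquad P(\xi_j=1)=P(\xi_j=-1)=\mu_j,\quad P(\xi_j=0)=1-2\mu_j . \tag{12}$$

We shall choose the planes first, generate data on which these walks tend to end above zero, and then show that such data cannot be distinguished from Gaussian data. This is the planting method [2]. Hiding a direction by matching low moments is a device of Diakonikolas, Kane and Stewart [8].

### 7.1 Hiding One Plane

Let $L_1,\dots,L_n$ be bounded probability densities with respect to the uniform law on the circle. Assume that each $L_i-1$ is orthogonal to the trigonometric polynomials of degree at most 3. For a $2\times D$ matrix $U$ with orthonormal rows, put

$$L_U=\prod_{i=1}^nL_i(\arg Ux_i).$$

Let $\mathbb P$ be the law of $n$ independent standard Gaussian points in $R^D$. Let $\bar{\mathbb P}$ have density $E_UL_U$ with respect to $\mathbb P$, where $U$ is uniformly distributed.

**Lemma 7 (Hidden plane)** *Let $D\ge4$, $0<s<1$ and $B>0$. Suppose that $\Gamma=\sum_i\|L_i-1\|_1^2\le s(D-3)/400$. Put $q=P(\sum_i\log L_i(\varphi_i)>B)$, where the $\varphi_i$ are independent with densities $L_i$. Then, with $C$ absolute,*

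$$d_{TV}(\mathbb P,\bar{\mathbb P})^2\le2q+\frac{C\Gamma}{sD^2}+e^B\big(1+D\log(1/s)\big)s^{D-3}.$$

*Proof.* Write $\ell=L_i-1$, and regard it as a function on the Gaussian plane. It is orthogonal to polynomials of degree at most 3, so its Hermite components $\ell_m$ vanish for $m\le3$. For two $r$-correlated standard planar Gaussians $z,z'$,

$$H(r):=E\,\ell(z)\ell(z')=\sum_{m\ge4}r^m\|\ell_m\|_2^2 .$$

The angle of an $N(v,I_2)$ vector has density at most

$$\int_0^\infty te^{-(t-|v|)^2/2}\,dt\le1+\sqrt{2\pi}\,|v|$$

relative to the uniform law. Apply this given $z$, with $v=rz/\sqrt{1-r^2}$, and average over $|z|$. The two angles have joint density at most $5/\sqrt{1-r^2}$, and so $H(r)\le5\|\ell\|_1^2/\sqrt{1-r^2}$. For $r\le1/2$ we also have $H(r)\le(2r)^4H(1/2)$. Thus, for all $0\le r<1$,

$$H(r)\le100\,\|\ell\|_1^2\,r^4/\sqrt{1-r^2}.$$

Now take two matrices $U,U'$ and let $r$ be the operator norm of $UU'^T$. Singular value decomposition shows that $|E\,\ell(Ux)\ell(U'x)|\le H(r)$. Hence

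$$E_{\mathbb P}L_UL_{U'}\le\exp\big(100\,\Gamma r^4/\sqrt{1-r^2}\big). \tag{13}$$

We have $1-r^2\ge\det(I-UU'^TU'U^T)$. For independent uniform $U,U'$, this determinant is Wilks' statistic. It is distributed as a product of independent $\mathrm{Beta}(\frac{D-2}2,1)$ and $\mathrm{Beta}(\frac{D-3}2,1)$ variables [16]. Therefore $t=-\frac12\log(1-r^2)$ is stochastically at most $\zeta/(D-3)$, where $\zeta$ is a sum of two independent unit exponentials.

Put $\tilde L=E_U[L_U1\{L_U\le e^B\}]$, which has mean $1-q$ under $\mathbb P$. Expand $E\tilde L^2$ as an average over $U,U'$. Pairs with $\sqrt{1-r^2}<s$ contribute at most $e^BP(t>\log(1/s))$, which is bounded by the last term in the lemma.

For the other pairs use (13). Since $r^4\le\min(2t,4t^2)$, its exponent is at most both $(D-3)t/2$ and $400\Gamma t^2/s$. By $e^x\le1+xe^x$, these pairs contribute at most

$$1+\frac{400\,\Gamma}{s(D-3)^2}\,E\zeta^2e^{\zeta/2}\le1+\frac{C\Gamma}{sD^2}.$$

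Finally, $d_{TV}(\mathbb P,\bar{\mathbb P})\le E(1-\tilde L)_+$, and $E(1-\tilde L)^2=E\tilde L^2-1+2q$. ∎

### 7.2 Dividing the Work Among the Pairs

For wedges of mass about $1/k$, Lemma 7 hides a relative entropy of almost $d\log k$ in each plane. To use all of it, the cost of steering the walk (12) must be shared evenly among its steps. Let

$$J(\beta)=\log2+\beta\log\beta+(1-\beta)\log(1-\beta).$$

For a law $Q$ on paths, let $c_j$ be the $Q$-average of the relative entropy of the conditional law of $\xi_j$, given the past, with respect to its law in (12).

**Lemma 8 (Even division)** *Fix $\beta\in[0,1/2)$ and $\gamma>0$. There are constants $C$ and $h$ such that, for all large $K$, one can choose positive $\mu_j\le C(\log K)/K$ and a law $Q$ with the following properties.*

*(a) Each conditional probability of a step under $Q$ is at most $C\log^2K$ times its value in (12).*

*(b) $c_j\le(J(\beta)+2\gamma)/K$ for every $j$.*

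*(c) Under $Q$ we have $S_K\ge-h$ surely, and $Q(S_K\le0)\le\beta+\gamma$. If $\beta=0$, then $Q(S_K\le0)\le C/\log^2K$.*

*Proof.* Put $\tau=\beta/(1-\beta)$ if $\beta>0$, and $\tau=1/\log^2K$ if $\beta=0$. Let $\Lambda$ be a large fixed integer and $h=\Lambda^2$. Give each path the weight

$$\Psi=1\{\min_jS_j\ge-h\}\,\big(1\{S_K\ge1\}+\tau1\{S_K\le0\}\big).$$

For $\mu$ in the simplex $\{\mu_j\ge0,\ \sum\mu_j=\Lambda\}$, run the walk (12) with masses $\min(\mu_j,1/4)$. Let $Q$ have density $\Psi/E\Psi$. The walk makes more than $h$ nonzero steps with probability at most $2/\Lambda$, so $E\Psi\ge\tau/2$. By the chain rule, the total relative entropy is $c_\bullet=\sum_j c_j$, and $c_\bullet\le\log(2/\tau)$.

Each $c_j$ is nonnegative and continuous in $\mu$, and vanishes when $\mu_j=0$. Thus

$$\mu\mapsto\Big(\frac{\Lambda c_j+\gamma\mu_j}{c_\bullet+\gamma}\Big)_{j\le K}$$

is a continuous map of the simplex that takes every face into itself. Such a map is onto, by a standard consequence of Brouwer's theorem. At a preimage of the barycenter, every $\mu_j$ is positive and

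$$c_j+\gamma\mu_j/\Lambda=(c_\bullet+\gamma)/K .$$

This gives the bound on $\mu_j$, so the cap $1/4$ is inactive.

Fourier inversion gives $P(S_K=0)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-2\Lambda(1-\cos t)}dt=O(\Lambda^{-1/2})$. By symmetry, $p_1=P(\Psi=1)$ and $p_0=P(\Psi=\tau)$ are both $\frac12+O(\Lambda^{-1/2})$. We have

$$Q(S_K\le0)=\frac{\tau p_0}{p_1+\tau p_0},\qquad c_\bullet=Q(S_K\le0)\log\tau-\log(p_1+\tau p_0).$$

For large $\Lambda$ these formulas give (c) and $c_\bullet\le J(\beta)+\gamma$, and hence (b).

Given any past that is possible under $Q$, the conditional mean of $\Psi$ is at least $\tau\prod_j(1-2\mu_j)\ge\tau e^{-4\Lambda}$. It is always at most 1. The ratio in (a) is a ratio of two such conditional means, which proves (a). ∎

### 7.3 Assembling the Committee

**Lemma 9 (Fitting random labels)** *Let the inputs be Gaussian and the labels random. Suppose $n/A\to\alpha\in(0,\infty)$ and $\alpha J(\beta)<1$, where $0\le\beta<1/2$. Then $\min_{\mathcal C}\nu\le\beta+o(1)$ in probability. If $\beta=0$, then $\min_{\mathcal C}\nu=0$ with high probability.*

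*Proof.* Replacing $x_i$ by $y_ix_i$, we may suppose every label is $+1$. Choose $\gamma\in(0,1/4)$ so small that

$$\alpha(J(\beta)+2\gamma)<(1-\gamma)(1-4\gamma). \tag{14}$$

Apply Lemma 8 with $K=\lfloor(1-\gamma)k/2\rfloor$.

We first realize each transition of $Q$ by a density on the circle. For a given step $j$ and a given past, let $f(\varphi)$ be the ratio in Lemma 8(a), evaluated at $\xi_{\mu_j}(\varphi)$. This is a density bounded by $k^{o(1)}$. Off the wedges, $|f-1|\le k^{-1+o(1)}$, and also $\|f-1\|_1\le k^{-1+o(1)}$.

Let $e$ be the function on the arc $[\pi/4,3\pi/4]$, extended by zero, that is a trigonometric polynomial of degree at most 3 on the arc and has the same Fourier coefficients of orders $|m|\le3$ as $f-1$. It exists, and $\|e\|_\infty\le C\|f-1\|_1$, because the Gram matrix of these polynomials on the arc is invertible.

Set $L=f-e$. The correction has mean zero and is supported off the wedges. So for large $k$, $L$ is a density that gives $\xi_{\mu_j}$ the desired conditional law, and $L-1$ has the orthogonality required in Lemma 7. Furthermore,

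$$\|L-1\|_1\le k^{-1+o(1)},\qquad\int L\log^2L\le k^{-1+o(1)},\qquad\int L\log L\le\int f\log f+k^{-2+o(1)}. \tag{15}$$

The last bound holds because $\int L\log f=\int f\log f$ and $\int L\log(L/f)\le\int e^2/f$. All these estimates are uniform in the step and the past.

Draw $K$ mutually orthogonal planes in $R^d$, with orthonormal bases, uniformly at random. Given them, generate $n$ independent points as follows. In planes $1,\dots,j$ successively, give each point the usual Gaussian radius and an angle with the density $L$ determined by its own previous steps. In the orthogonal complement, make it standard Gaussian. Let $\mathbb P_j$ be the resulting law of the points alone. Then $\mathbb P_0$ is the true law of the data.

To compare $\mathbb P_{j-1}$ with $\mathbb P_j$, condition on the first $j-1$ planes and the projections onto them. Apply Lemma 7 in the orthogonal complement, with

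$$D=d-2(j-1),\qquad s=k^{-1+\gamma},\qquad B=(1-2\gamma)\,d\log k .$$

By (15), $\Gamma\le dk^{-1+o(1)}$. The hypothesis of that lemma therefore holds, and its middle term is at most $k^{-\gamma+o(1)}/d$. Its last term is at most $e^{-d}$ for large $k$.

It remains to average $q$ over the conditioning. Under $\mathbb P_j$ the variables $\log L_i(\varphi_i)$ are i.i.d. By (14), (15) and Lemma 8(b), their sum has mean at most $(1-3\gamma)d\log k$. Their second moments sum to at most $dk^{o(1)}$, and each is bounded above by $\log k$. The one-sided Bernstein inequality gives $Eq\le\exp(-dk^{-o(1)})$.

Summing over $j$ and using $d\ge k^2$,

$$d_{TV}(\mathbb P_0,\mathbb P_K)\le k\,\big(k^{-\gamma+o(1)}/d\big)^{1/2}\to0 .$$

So it suffices to find a good committee under $\mathbb P_K$.

Place one pair of units in each plane. Choose one further unit arbitrarily, and arrange the rest in exactly cancelling pairs. The total vote at a point is $2S_K\pm1$, and the walks of different points are independent with law $Q$. By Lemma 8(c), the training error is at most $\beta+\gamma+o(1)$ in probability. Since $\gamma$ can be arbitrarily small, the first assertion follows.

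If $\beta=0$, the expected number of points with $S_K\le0$ is $O(dk/\log k)$. With high probability there are only $o(dk)$ of them, and we repair them as in Baum [3]. Split them into $o(k)$ groups of at most $d-1$ points. Almost surely any $d$ data points are linearly independent. For each group we can therefore choose a vector $w$ orthogonal to the group and to no other data point, and a vector $v$ with $v\cdot x_i=1$ on the group. For small $t>0$, the two units with weights $tv\pm w$ add 2 to the vote on the group and nothing at the other data points.

Use $h+1$ copies of this pair for each group. That takes $o(k)$ pairs, while at least $\gamma k/2-1$ cancelling pairs are available for replacement. Every vote is now positive. ∎

## 8 Storage Capacity and Sample Size

The bounds of the last two sections meet. For $\alpha>1/\log2$, let $\beta_\alpha\in(0,1/2)$ be the solution of $J(\beta_\alpha)=1/\alpha$.

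**Theorem 3** *Let $\mathcal F$ be $\mathcal C$ or $\mathcal N$. Let the inputs be Gaussian and the labels random, and suppose $n/A\to\alpha\in(0,\infty)$.*

*(i) If $\alpha<1/\log2$, then with high probability some member of $\mathcal F$ has zero training error.*

*(ii) If $\alpha>1/\log2$, then $\min_{\mathcal F}\nu\to\beta_\alpha$ in probability.*

*In particular, the storage capacity is $(1+o(1))\frac12dk\log_2k$.*

*Proof.* Lemma 9 gives (i) and the upper bound in (ii). For the lower bound, fix $\gamma\in(0,\beta_\alpha)$ and take $\delta$ from Lemma 2. A fixed network has training error at most $\beta_\alpha-\gamma$ with probability at most $e^{-nJ(\beta_\alpha-\gamma)}$. Since $\alpha J(\beta_\alpha-\gamma)>1$, Theorem 2 shows that with high probability no member of a $\delta$-net of $\mathcal N$ does so. By Lemma 2, every network then has training error at least $\beta_\alpha-2\gamma$. ∎

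**Theorem 4** *Let $\mathcal F$ be $\mathcal C$ or $\mathcal N$. Let the inputs be Gaussian, and let the conditional law of $y$ given $x$ be arbitrary. If $n/A\to\infty$, then, in mean and in probability,*

$$\sup_{\mathcal F}|\nu-\mathcal E|=(1+o(1))\sqrt{\frac{dk\log k}{4n}} .$$

*Proof.* Lemma 1 and Theorem 2 give the upper bound in mean.

For the lower bound, fix a large $\alpha$ and put $m=\lceil\alpha A\rceil$. Take $\delta$ from Lemma 2 with $\gamma=1/\alpha$. Let $\mathcal G\subset\mathcal C$ be a $\delta$-net of $\mathcal C$ with $\log|\mathcal G|\le(1+o(1))A$. Theorem 3 and Lemma 2, applied to $m$ randomly labeled points, give

$$\Delta'_m\ge\sqrt m\,\big(1-2\beta_\alpha-2/\alpha-o(1)\big).$$

By Lemma 3,

$$\liminf\frac{\Delta_n}{\sqrt A}\ge\sqrt\alpha\,(1-2\beta_\alpha)-2\alpha^{-1/2}-C\alpha^{-1/6}.$$

As $\beta\to1/2$ we have $J(\beta)\sim\frac12(1-2\beta)^2$, so the right side tends to $\sqrt2$ as $\alpha\to\infty$. Hence $E\sup_{\mathcal C}(\mathcal E-\nu)\ge(1-o(1))\sqrt{A/(2n)}$.

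Changing one sample moves the supremum by at most $1/n$. Its standard deviation is therefore $O(n^{-1/2})$, which is negligible beside its mean. ∎

*Remark 2.* Let $\epsilon\to0$ at any rate, and put

$$n_c=\frac{dk\log k}{4\epsilon^2}.$$

Fix $\gamma\in(0,1)$. With $n\ge(1+\gamma)n_c$ samples, all training errors are within $\epsilon$ of the true errors with high probability. With $n\sim(1-\gamma)n_c$ samples, with high probability they are not.

*Remark 3.* Both theorems have the form anticipated in [20]. There are $e^{A}$ clumps, and the critical sample size is found by equating this number with the reciprocal of the tail probability for one network. That reciprocal is $e^{nJ(\beta)}$ in Theorem 3 and $e^{2n\epsilon^2}$ in Theorem 4.

## 9 Summary and Conclusions

For a wide hidden layer of threshold units, the sample size for uniformly reliable training errors is $dk\log k/(2\epsilon^2)$ in the worst case and $dk\log k/(4\epsilon^2)$ for Gaussian inputs. Knowing that the inputs are Gaussian is thus worth exactly a factor of two, and knowing the law of the labels is worth nothing at this order. The storage capacity for Gaussian patterns is half the counting bound of Mitchison and Durbin, and it exceeds the replica prediction for the fully connected committee machine by an unbounded factor.

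The factor one half has the same source in the upper and lower bounds. A threshold of correlated Gaussian bits is noise stable while the largest eigenvalue of their correlation matrix stays below 2, and pairs of nearly opposite units sit at that boundary. Hidden biases and adjustable output weights add nothing to the leading term.

The results are asymptotic in $\log k$, and the proofs assume $d\ge k^2$. They leave open the constants for hidden layers wider than the input and for smooth activation functions.

## References

[1] A. Abbara, B. Aubin, F. Krzakala, and L. Zdeborová. Rademacher complexity and spin glasses: A link between the replica and statistical theories of learning. arXiv:1912.02729, 2019.

[2] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *Proc. 49th IEEE Symp. on Foundations of Computer Science*, 2008.

[3] E. B. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 4:193–215, 1988.

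[4] E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1:151–160, 1989.

[5] W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 102:159–182, 1975.

[6] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[7] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 280:643–689, 2015.

[8] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symp. on Foundations of Computer Science*, 2017.

[9] C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 5:210–216, 1966.

[10] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65:612–625, 2002.

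[11] E. Giné and A. Guillou. On consistency of kernel density estimators for randomly censored data: Rates holding uniformly over adaptive intervals. *Ann. Inst. Henri Poincaré Probab. Statist.*, 37:503–522, 2001.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232, 1995.

[13] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

[14] G. J. Mitchison and R. M. Durbin. Bounds on the learning capacity of some multi-layer networks. *Biol. Cybernetics*, 60, 1989.

[15] R. Monasson and R. Zecchina. Weight space structure and internal representations: A direct approach to learning and generalization in multilayer neural networks. *Phys. Rev. Lett.*, 75:2432–2435, 1995.

[16] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, New York, 1982.

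[17] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[18] A. Sakurai. Tighter bounds of the VC-dimension of three-layer networks. In *Proc. World Congress on Neural Networks*, 1993.

[19] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 22:28–76, 1994.

[20] M. J. Turmon and T. L. Fine. Sample size requirements for feedforward neural networks. Cornell University, September 1995.

[21] R. Urbanczik. Storage capacity of the fully-connected committee machine. *J. Phys. A*, 30:L387, 1997.

[22] R. Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. *SIAM J. Math. Data Sci.*, 2:1004–1033, 2020.

[23] Y. Xiong, C. Kwon, and J.-H. Oh. The storage capacity of a fully-connected committee machine. In *Advances in Neural Information Processing Systems 10*, 1998.

[24] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
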